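\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\mc}{\mathcal}
\newcommand{\td}{\mathrm{d}}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{assm}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{On the limits of integrator backstepping for stochastic differential equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether a stabilizable stochastic differential equation remains stabilizable when integrators are placed in front of its scalar input. In contrast to the deterministic case, the answer is negative. We give a polynomial control-affine system that is globally stabilized in probability by a linear feedback, but by no bounded control acting through one integrator, and by no control acting through two. We then find the critical exponents of the problem. For a smooth system with a smooth feedback and a smooth Lyapunov function, let $\varrho$ be the Lyapunov decrease and $\sigma$ the diffusion coefficient of the virtual control, and suppose $|\sigma|^\gamma\le C\varrho$ near the origin. Then one integrator can be added with a continuous static feedback if $\gamma<4$, and with a locally bounded one if $\gamma=4$. If the drift is affine in the input and the diffusion is independent of it, the critical exponent is $8$, for a controller with one internal state. We obtain the exponents for triangular chains of any length, and show by polynomial examples that none can be increased. If the feedback may be unbounded near the origin, a Lyapunov function for the subsystem alone suffices to add one integrator.
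\end{abstract}

\section{Introduction}
Integrator backstepping rests on one fact: if a smooth system $\dot x=f(x,u)$ is globally asymptotically stabilizable by smooth feedback, then so is $\dot x=f(x,u)$, $\dot u=v$ \cite{byrnes,tsinias89,kkk}. No convergence rate and no robustness margin need to be assumed.

For stochastic differential equations (SDEs), the available designs ask for more. Those of \cite{deng,pan} exploit a triangular structure, and \cite{tsinias98,liu} treat subsystems that are stochastically input-to-state stable, under further conditions on the interconnection. Sufficient conditions based on control Lyapunov functions are given in \cite{florchinger95,florchinger25}. The closest work, and our starting point, is that of Moldenhauer, Ne\v{s}i\'c, Granzotto, Postoyan and Teel \cite{moldenhauer}. They add an integrator to a general non-affine SDE, assuming a $\mc C^2$ Lyapunov function whose decrease $\varrho$ is at least quadratic near the origin. This excludes critical cases, such as a mode with cubic damping. They also point out that the deterministic cascade argument is not available for SDEs. It has remained unclear whether such restrictions belong to the methods or to the problem.

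We show that a restriction is unavoidable, and determine how weak it can be. First, the deterministic fact is false for SDEs, already for a three-dimensional linear SDE with two monomials added to its drift (Theorem~\ref{thm:example}). The obstruction applies to all bounded nonanticipative controls, so memory, time dependence, switching and randomization do not remove it.

Second, we compare $\varrho$ with the diffusion coefficient $\sigma$ of the virtual control $k(x_t)$. For smooth data and one integrator, the condition $|\sigma|^\gamma\le C\varrho$ near the origin guarantees stabilizability for exactly the following values of $\gamma$.
\begin{center}
\begin{tabular}{l|cc}
class of feedback & pure-feedback form & strict-feedback form\\\hline
locally Lipschitz & $\gamma\le2$ & $\gamma\le2$\\
continuous & $\gamma<4$ & $\gamma<8$\\
locally bounded & $\gamma\le4$ & $\gamma\le8$\\
possibly unbounded near $0$ & no condition & no condition
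\end{tabular}
\end{center}
Pure-feedback form allows any dependence on $u$. Strict-feedback form means that the drift is affine in $u$ and the diffusion does not depend on $u$. The two entries with exponent $8$ use a controller with one internal state, and the others use static feedback. Sufficiency in the first row is the design of \cite{moldenhauer}. The table is exact as a statement about classes of systems: outside each range there is a polynomial counterexample. For $\ell$ integrators, $4$ and $8$ become $4\ell/(2\ell-1)$ and $4(\ell+1)/(2\ell-1)$, with further exponents for the later virtual controls (Theorems~\ref{thm:pure}--\ref{thm:sharp}).

The exponents have a simple origin. A signal of bounded velocity follows a diffusion of intensity $\sigma$ with an error of order $\sigma^2$, which fluctuates on the time scale $\sigma^2$; see \cite{benes,cai} for such tracking problems. The first-order effect of this error on the Lyapunov function can be removed, which leaves $\sigma^4$. In strict-feedback form only the time integral of the error matters, which leaves $\sigma^8$. To remove the first-order effect we combine perturbed Lyapunov functions \cite{kushner} with homogeneous designs \cite{coron,rosier}. The main step is to introduce fictitious integrals of the tracking error and then eliminate them by convex minimization. Convex duality for Lyapunov functions appears in another setting in \cite{goebel}.

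Sections~\ref{s:prelim} and \ref{s:problem} fix the setting. Section~\ref{s:general} shows what can and cannot be done without a condition on $\varrho$. Section~\ref{s:exponents} states the results on critical exponents. The longer proofs are in Section~\ref{s:proofs}, and Section~\ref{s:conclusion} lists open questions.

\textbf{Notation.} Smooth means $\mc C^\infty$, and $\mc C^2_0$ is the class of continuous functions that are $\mc C^2$ away from the origin. We fix a smooth nonincreasing $\chi$ with $\chi=1$ on $(-\infty,1]$ and $\chi=0$ on $[2,\infty)$. The letters $c,C$ denote positive constants that may change between occurrences. A function $\phi$ is \emph{homogeneous of degree $D$ for the weights} $r_i>0$ if $\phi(t^{r_1}\zeta_1,\dots,t^{r_d}\zeta_d)=t^D\phi(\zeta)$ for all $t>0$. If it is also smooth away from $0$, then $\partial_i\phi$ has degree $D-r_i$, and $\phi$ is $\mc C^m$ on all of $\R^d$ when $D>m\max_i r_i$.

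\section{Preliminaries}\label{s:prelim}
\subsection{Solutions and stability}
Consider $\td X=F(X)\td t+G(X)\td w$, where $w$ is a Brownian motion and $F,G$ are locally Lipschitz away from the origin. A solution that reaches the origin is kept there. With this convention, strong solutions exist and are unique up to explosion. Let $\mc L$ be the generator.

\begin{defn}
The origin is \emph{globally asymptotically stable in probability (GASp)} if all solutions are complete and converge to $0$ almost surely, and $\P[\sup_t|X_t|>\varepsilon]\to0$ as $X_0\to0$ for each $\varepsilon>0$. A \emph{stochastic Lyapunov function (SLF)} is a positive definite, radially unbounded $W\in\mc C_0^2$ with $\mc LW<0$ away from the origin.
\end{defn}

An SLF implies GASp, by the usual argument \cite[Ch.~5]{khasminskii}, which does not use regularity at the origin. Indeed, $W(X_t)+\int_0^t|\mc LW(X_s)|1_{X_s\ne0}\,\td s$ is a nonnegative supermartingale. This gives completeness and stability. It also shows that $W(X_t)$ converges and that the integral stays bounded, so the limit is $0$.

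\subsection{From Lyapunov functions to feedback}
We use Artstein's selection argument \cite{artstein,florchinger95} in the following form.

\begin{lem}\label{lem:select}
Let $\mc L_v$ be a generator with continuous coefficients that is affine in $v\in\R$, and let $W\in\mc C_0^2$. Let $v_0$ be any function with $\mc L_{v_0(X)}W(X)<0$ for all $X\neq0$. Then there is a function $v$ with the same property that is smooth away from $0$ and satisfies $|v(X)|\le\sup\{|v_0(X')|:0<|X'|\le2|X|\}$.
\end{lem}
\begin{proof}
The constant $v_0(X')$ works on some ball around $X'$ of radius less than $|X'|/2$. Combine these constants by a smooth partition of unity.
\end{proof}

\section{Problem statement}\label{s:problem}
Consider
\begin{equation}\label{eq:sys}
\td x=f(x,u)\td t+g(x,u)\td w,\qquad x\in\R^n,\ u\in\R,
\end{equation}
with $f,g$ locally Lipschitz and zero at $(0,0)$, and with generator
\[
\mc L_uV=\tfrac{\partial V}{\partial x}f(x,u)+\tfrac12\operatorname{Tr}\big(g(x,u)^\top\tfrac{\partial^2V}{\partial x^2}g(x,u)\big).
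\]

\begin{assm}\label{a:1}
There are a continuous $k:\R^n\to\R$ with $k(0)=0$ and a positive definite, radially unbounded $V\in\mc C_0^2$ such that $\varrho(x):=-\mc L_{k(x)}V(x)>0$ for all $x\ne0$.
\end{assm}
\begin{assm}\label{a:2}
Assumption~\ref{a:1} holds with $f,g,k,V$ smooth everywhere.
\end{assm}

The input $u=u_1$ is generated by a triangular chain
\begin{equation}\label{eq:chain}
\td u_j=\big(f_j(X_j)+h_j(X_j)u_{j+1}\big)\td t+g_j(X_j)\td w,\qquad j=1,\dots,\ell,
\end{equation}
where $X_j=(x,u_1,\dots,u_j)$, and $v=u_{\ell+1}$ is the control. The coefficients are smooth, $f_j(0)=0$, $g_j(0)=0$, and $h_j$ has no zeros. The \emph{pure chain} has $f_j=0$, $g_j=0$ and $h_j=1$, that is, $u^{(\ell)}=v$. We want to choose $v$ so that \eqref{eq:sys}, \eqref{eq:chain} is GASp.

Under Assumption~\ref{a:2}, write $\mc A\phi(x)=\mc L_{k(x)}\phi(x)$. Define the nominal virtual controls $k_j$ and the noise mismatches $\sigma_j$ by
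\begin{equation}\label{eq:sigma}
k_1=k,\qquad k_{j+1}=\frac{\mc Ak_j-f_j}{h_j},\qquad \sigma_j=g_j-\frac{\partial k_j}{\partial x}\,g,
\end{equation}
with all coefficients evaluated at $u_i=k_i(x)$. These are smooth functions of $x$ that vanish at $0$. For the pure chain, $-\sigma_j$ is the diffusion coefficient of $k_j(x_t)$ in the nominal closed loop. Our positive results assume that
\begin{equation}\label{eq:cond}
|\sigma_j(x)|^{\gamma_j}\le C\varrho(x)\qquad\text{for all $x$ near $0$ and } j=1,\dots,\ell.
\end{equation}
Larger exponents give a weaker condition. The critical values will be
\begin{equation}\label{eq:beta}
\beta_{j,\nu}:=\frac{4(\ell+\nu)}{2(\ell-j)+1}>2,\qquad \nu\in\{0,1\}.
\end{equation}

Our negative results cover all \emph{admissible controls}. These are processes $v$ with locally integrable paths that are progressively measurable for some filtration in which $w$ is a Brownian motion, and for which the solution is complete.

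\section{Backstepping without a condition on the decrease}\label{s:general}
\subsection{Failure for bounded controls}
Consider the system
\begin{equation}\label{eq:example}
\dot x_1=-x_1^9+x_3^2,\qquad \td x_2=-x_2\,\td t+x_1\,\td w,\qquad \dot x_3=-x_3-x_2+u.
\end{equation}

\begin{thm}\label{thm:example}
System \eqref{eq:example} satisfies Assumption~\ref{a:2} with $k(x)=x_2$. For every initial state with $x_1>0$ and every admissible control, the following hold.
\begin{enumerate}
\item[(i)] If $\dot u=v$, then $\P[x_t\to0\text{ and }\limsup_{t\to\infty}|v_t|<\infty]=0$.
\item[(ii)] If $\ddot u=v$, then $\P[x_t\to0\text{ and }\dot u_t\to0]=0$.
\end{enumerate}
\end{thm}

The proof is in Section~\ref{s:proof:neg}. Thus, with one integrator, no feedback that is bounded near the origin is even locally stabilizing. With two integrators, no feedback at all is.

\subsection{Unbounded feedback}
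One integrator can always be added if the feedback may be unbounded near the origin. The proof adapts the quartic term of \cite{deng} to a Lyapunov function that need not be differentiable at $x=0$.

\begin{thm}\label{thm:singular}
Under Assumption~\ref{a:1}, there is a feedback $v(x,u)$, smooth away from the origin, for which \eqref{eq:sys} with $\dot u=v$ has an SLF and is GASp.
\end{thm}
\begin{proof}
The set $\{x\neq0,\ \mc L_uV(x)<0\}$ is open, so by approximation we may assume that $k$ is smooth away from $0$. Let $S=(V+k^4)^{1/4}$, so that $S>|k|$ for $x\ne0$. Define
\[
W=\chi(|u|/S)\big(V+(u-k)^4\big)+\big(1-\chi(|u|/S)\big)16u^4
\]
for $x\ne0$, and $W(0,u)=16u^4$. Then $W\in\mc C_0^2$, because $W=16u^4$ near each point $(0,u)$ with $u\ne0$.

If $|u|\ge S$, then $V+(u-k)^4\le8S^4+8u^4\le16u^4$, and $u$ has the sign of $u-k$. It follows that $W\ge V+(u-k)^4$ everywhere and that $\partial_uW$ has the sign of $u-k$. So off the graph of $k$, a suitable $v$ makes the generator of $W$ negative. On the graph, away from the origin, it equals $-\varrho$. Apply Lemma~\ref{lem:select}.
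\end{proof}

\section{Critical exponents}\label{s:exponents}
\subsection{Pure-feedback form}
Our main positive result is the following. It is proved in Sections~\ref{s:proof:convex}--\ref{s:proof:pure}.

\begin{thm}\label{thm:pure}
Suppose Assumption~\ref{a:2} holds, and \eqref{eq:cond} holds with $\gamma_j\le\beta_{j,0}$ for all $j$. Then there is a static feedback $v(X_\ell)$, locally bounded and smooth away from the origin, for which \eqref{eq:sys}, \eqref{eq:chain} has a $\mc C^2$ SLF and is GASp. If $\gamma_j<\beta_{j,0}$ for all $j$, the feedback can also be taken continuous, with $v(0)=0$.
\end{thm}

Condition \eqref{eq:cond} is local and pointwise. It does not restrict $\varrho$ at points where the $\sigma_j$ vanish, and it is void for deterministic systems.

\subsection{Strict-feedback form}
The exponents increase for systems of the form
\begin{equation}\label{eq:strict}
\td x=\big(f_0(x)+h_0(x)u\big)\td t+g_0(x)\td w.
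\end{equation}
We give the controller one state, a weighted integral of the tracking error:
\begin{equation}\label{eq:theta}
\dot\theta=\lambda(x)\big(u_1-k(x)\big),\qquad\lambda:=1+|h_0|^2.
\end{equation}

\begin{thm}\label{thm:strict}
Suppose \eqref{eq:strict} satisfies Assumption~\ref{a:2}, and \eqref{eq:cond} holds with $\gamma_j\le\beta_{j,1}$ for all $j$. Then there is a feedback $v(X_\ell,\theta)$, locally bounded and smooth away from the origin, for which \eqref{eq:strict}, \eqref{eq:chain}, \eqref{eq:theta} has a $\mc C^2$ SLF and is GASp. If $\gamma_j<\beta_{j,1}$ for all $j$, the feedback can also be taken continuous.
\end{thm}
\begin{proof}
The vector field $\tilde h=h_0/\lambda$ is bounded, so it has a complete flow $\phi_t$. Put $\xi=\phi_{-\theta}(x)$. Then $(x,\theta)\mapsto(\xi,\theta)$ is a diffeomorphism that fixes the origin. We have
\[
\td x=f(x,k(x))\td t+\tilde h(x)\td\theta+g_0(x)\td w,\qquad \partial_\theta\phi_{-\theta}=-\tfrac{\partial\phi_{-\theta}}{\partial x}\tilde h .
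\]
So the terms in $\td\theta$ cancel in It\^o's formula, and
\[
\td\xi=(\mc A\phi_{-\theta})(x)\,\td t+\tfrac{\partial\phi_{-\theta}}{\partial x}(x)g_0(x)\,\td w,\qquad x=\phi_\theta(\xi).
\]
This is a system of the form \eqref{eq:sys} with input $\theta$. At $\theta=0$ it is the nominal closed loop, so it satisfies Assumption~\ref{a:2} with the zero feedback and the same $V$ and $\varrho$.

The variables $\theta,u_1,\dots,u_\ell$ form a triangular chain of length $\ell+1$. By \eqref{eq:sigma}, its virtual controls are $0,k_1,k_2,\dots$ and its mismatches are $0,\sigma_1,\dots,\sigma_\ell$. Apply Theorem~\ref{thm:pure}. The critical exponent for position $j+1$ in a chain of length $\ell+1$ is $\beta_{j,1}$.
\end{proof}

Since $|\sigma_1(x)|\le C|x|$ near $0$, one integrator can be added with locally bounded feedback whenever $\varrho\ge c|x|^4$ near $0$. In strict-feedback form, $\varrho\ge c|x|^8$ is enough. Similarly, if $x_1^9$ is replaced by $x_1^7$ in \eqref{eq:example}, then $\varrho\ge c|\sigma_1|^8$ by \eqref{eq:rho} below. That system can therefore be stabilized through an integrator by a locally bounded dynamic feedback.

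\subsection{Optimality of the exponents}
The next two results are proved in Section~\ref{s:proof:neg}.

\begin{thm}\label{thm:sharp}
Let $1\le j\le\ell$ and $\nu\in\{0,1\}$, and let $\gamma\ge\beta_{j,\nu}$ be rational. There is a polynomial system \eqref{eq:sys}, of the form \eqref{eq:strict} if $\nu=1$, with the following properties. It satisfies Assumption~\ref{a:2} with a linear $k$. For the pure chain, $\sigma_i=0$ for $i<j$, and $|\sigma_i|^\gamma\le C\varrho$ for $i\ge j$. From some initial states arbitrarily close to the origin, every admissible control satisfies
\begin{enumerate}
\item[(i)] $\P[x_t\to0\text{ and }v_t\to0]=0$;
\item[(ii)] $\P[x_t\to0\text{ and }\limsup_{t\to\infty}|v_t|<\infty]=0$, provided $\gamma>\beta_{j,\nu}$.
\end{enumerate}
\end{thm}

Under a continuous stabilizing feedback, static or dynamic, $v_t$ converges. Its limit is $0$, because $u_\ell$ converges too. So (i) excludes continuous feedback at the critical exponent, and (ii) excludes locally bounded feedback above it. Since $\beta_{i,\nu}$ increases with $i$, each exponent in Theorems~\ref{thm:pure} and \ref{thm:strict} is optimal on its own.

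\begin{prop}\label{prop:lip}
For each $\gamma>2$ there is a polynomial system \eqref{eq:strict} that satisfies Assumption~\ref{a:2} and $|\sigma_1|^\gamma\le C\varrho$ near $0$, but is not made GASp through $\dot u=v$ by any locally Lipschitz feedback. This includes dynamic feedback whose finite-dimensional state obeys a locally Lipschitz ordinary differential equation.
\end{prop}

\begin{remark}
For $\gamma=2$, the design of \cite{moldenhauer} gives a smooth feedback under Assumption~\ref{a:2}. Choose a smooth $\mu(x)>0$ with $\mu|\sigma_1|^2\le\varrho$, and let $z=u-k(x)$. The generator of $V+\frac12\mu z^2$ equals $-\varrho+\frac12\mu|\sigma_1|^2+z(\mu v+R)$, with $R$ smooth and $R(0,0)=0$. Take $v=-(R+z)/\mu$. Proposition~\ref{prop:lip} shows that no Lipschitz design can allow a larger exponent.
\end{remark}

\section{Proofs}\label{s:proofs}
\subsection{A convex homogeneous control Lyapunov function}\label{s:proof:convex}
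We need a Lyapunov function for a deterministic chain of integrators that is convex and has a prescribed low degree. It is easier to construct its convex conjugate.

\begin{lem}\label{lem:convex}
Let $d\ge2$, $\omega\in[0,1)$ and $D=d+1+\omega$. There are functions $\Phi,\kappa$ on $\R^d$, smooth away from $0$ and homogeneous of degrees $D$ and $\omega$ for the weights $D-1,\dots,D-d$, with the following properties. The function $\Phi$ is $\mc C^1$ and positive definite, its Hessian is positive definite away from $0$, and
\begin{equation}\label{eq:clf}
\sum_{i<d}\partial_i\Phi(\zeta)\,\zeta_{i+1}+\partial_d\Phi(\zeta)\,\kappa(\zeta)\le-c\,\Phi(\zeta)^{(D-1)/D}.
\end{equation}
The convex conjugate $H$ of $\Phi$ is smooth away from $0$ and homogeneous of degree $D$ for the weights $1,\dots,d$.
\end{lem}
\begin{proof}
Let $A$ be the shift $A\zeta=(\zeta_2,\dots,\zeta_d,0)$, let $e_d$ be the last basis vector, and let $\delta_tp=(tp_1,\dots,t^dp_d)$. Since $(A,e_d)$ is controllable, there are a row vector $F$ and a matrix $Q>0$ with $(A+e_dF)Q+Q(A+e_dF)^\top<0$. Hence $p^\top AQp<0$ whenever $p_d=0$ and $p\ne0$.

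Choose a smooth $\psi$ with $\psi=0$ on $[0,1]$, $\psi''>0$ on $(1,\infty)$ and $\psi'$ bounded. Put
\[
G(p)=\psi\big((p^\top Qp)^{1/2}\big),\qquad H_0(p)=\int_0^\infty t^{D-1}G(\delta_{1/t}p)\,\td t .
\]
Locally uniformly in $p$, the integrand vanishes for large $t$. Its gradient is bounded for $t\le1$, because $\nabla G$ is bounded and $D-1\ge d$. So $H_0$ is $\mc C^1$, convex, positive definite and homogeneous of degree $D$ for the weights $1,\dots,d$. It is strongly convex near each $p\neq0$, because $\nabla^2G(\delta_{1/t}p)>0$ on an interval of values of $t$. With $\bar p=\delta_{1/t}p$,
\begin{equation}\label{eq:dual}
p^\top A\nabla H_0(p)=\int_0^\infty t^{D-2}\,\bar p^\top A\nabla G(\bar p)\,\td t<0\qquad\text{if }p_d=0,\ p\neq0.
\end{equation}

To smooth $H_0$, choose a smooth $\vartheta\ge0$ with compact support in $\R^d\setminus\{0\}$ such that $\vartheta_t:=\vartheta\circ\delta_{1/t}$ satisfies $\int_0^\infty\vartheta_t\,\td t/t=1$ away from $0$. Let $H_\varepsilon$ be a mollification of $H_0$, and set
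\[
H_{\varepsilon,t}=t^DH_\varepsilon\circ\delta_{1/t},\qquad H=\int_0^\infty\vartheta_tH_{\varepsilon,t}\,\frac{\td t}{t}.
\]
Then $H$ is homogeneous of degree $D$ and smooth away from $0$. Near the unit sphere, only $t$ in a compact subset of $(0,\infty)$ contributes. Uniformly in such $t$, as $\varepsilon\to0$, we have there $H_{\varepsilon,t}\to H_0$ in $\mc C^1$ and $\nabla^2H_{\varepsilon,t}\ge cI$. The terms of $\nabla H$ and $\nabla^2H$ that contain a derivative of $\vartheta_t$ tend to zero, since these derivatives integrate to zero against $\td t/t$. So for small $\varepsilon$, the function $H$ is positive, has a positive definite Hessian, and satisfies the inequality in \eqref{eq:dual} on the unit sphere. By homogeneity the same holds at all $p\ne0$.

Since $D>d$, the function $H$ is $\mc C^1$ and grows superlinearly. It is strictly convex, so its conjugate $\Phi$ is $\mc C^1$ with $\nabla\Phi=(\nabla H)^{-1}$ \cite[\S26]{rockafellar}. This gives the stated smoothness, convexity and homogeneity of $\Phi$. With $p=\nabla\Phi(\zeta)$, the sum in \eqref{eq:clf} is $p^\top A\nabla H(p)$, which is negative when $\partial_d\Phi(\zeta)=0$ and $\zeta\neq0$. Take $\kappa=-\Lambda\,\Phi^{(\omega-d)/D}\,\partial_d\Phi$ and $\kappa(0)=0$. For large $\Lambda$, compactness gives \eqref{eq:clf} on $\{\Phi=1\}$. Both sides have degree $D-1$, so it holds everywhere.
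\end{proof}

\subsection{From local to global Lyapunov functions}
Let $\mc L^j_u$ be the generator of $X_j$ when $u_{j+1}=u$, with $X_0=x$ and $\mc L^0_u=\mc L_u$. Call $(W,\alpha)$ a \emph{Lyapunov pair for stage $j$} if $W\in\mc C^2$ is radially unbounded, $\alpha$ is continuous, both vanish at $0$, and $\mc L^j_{\alpha(X)}W(X)<0$ for all $X\ne0$.

\begin{lem}\label{lem:patch}
Let $(W,\alpha)$ be a Lyapunov pair for stage $j<\ell$. Let $\Delta(X,u)$ be $\mc C^2$ and strictly convex in $u$, with $\min_u\Delta(X,u)=\Delta(X,\alpha(X))=0$ for $X$ near $0$. Suppose that $\inf_v\mc L^{j+1}_v(W+\Delta)<0$ in a punctured neighborhood of the origin. Then there is a radially unbounded $W^+\in\mc C^2$, equal to $W+\Delta$ near the origin, with $\inf_v\mc L^{j+1}_vW^+<0$ at all nonzero points.
\end{lem}
\begin{proof}
Let $\vartheta(X)\in[0,1]$ be a smooth cutoff that equals $1$ near $0$ and has small support, and put $\widetilde W=W+\vartheta\Delta$. Over the support of $\vartheta$, both $\Delta$ and $\nabla\Delta$ vanish on the graph $u=\alpha(X)$. So on the graph the generators below do not depend on $v$, and
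\[
\mc L_v^{j+1}\widetilde W=(1-\vartheta)\mc L^j_\alpha W+\vartheta\,\mc L_v^{j+1}(W+\Delta)<0\qquad(X\ne0).
\]
By continuity, there is a continuous $\delta(X)>0$ on $\{X\neq0\}$ such that $\mc L_0^{j+1}\widetilde W\le-\delta(X)$ on the tube $|u-\alpha(X)|\le\delta(X)$. Choose a smooth $\tilde\alpha$ on $\{X\neq0\}$ with $|\tilde\alpha-\alpha|<\delta$, and let
\[
W^+=\widetilde W+\varepsilon(X)\big(1-\vartheta(X)\big)\big(u-\tilde\alpha(X)\big)^2.
\]
Here $\varepsilon=\sum_i\varepsilon_i\vartheta_i$, for a locally finite smooth partition of unity $(\vartheta_i)$ on $\{X\ne0\}$ with compact supports. The constants $\varepsilon_i>0$ are chosen so small that $\mc L_0^{j+1}W^+<0$ on the tube.

Suppose $\partial_uW^+=0$ at a nonzero point. By convexity, $X\ne0$ and $u$ lies between $\alpha(X)$ and $\tilde\alpha(X)$, so the point is in the tube. Where $\partial_uW^+\ne0$, the infimum over $v$ is $-\infty$. Finally, $W^+\ge W$, and by strict convexity $W^+\to\infty$ as $|u|\to\infty$, locally uniformly in $X$. So $W^+$ is radially unbounded.
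\end{proof}

\subsection{Proof of Theorem \ref{thm:pure}}\label{s:proof:pure}
Multiplying the $u_j$ by constants, we may assume $h_j(0)=1$. Put
\[
\gamma_j(\omega)=\frac{4\ell+2\omega}{2(\ell-j)+1+2\omega}.
\]
Then $\gamma_j(0)=\beta_{j,0}$, and $\gamma_j(\omega)>2$ for $\omega\in[0,1)$. For the first claim take $\omega=0$. For the second take $\omega>0$ so small that $\gamma_j(\omega)\ge\gamma_j$ for all $j$. In both cases \eqref{eq:cond} holds with the exponents $\gamma_j(\omega)$.

\emph{Step 1: Error coordinates.} Let $z_j=u_j-k_j(x)$. By \eqref{eq:sigma} and It\^o's formula, on bounded sets,
\begin{equation}\label{eq:z}
\td z_j=\Big(h_jz_{j+1}+O\big(\textstyle\sum_{i\le j}|z_i|\big)\Big)\td t+\Big(\sigma_j+O\big(\sum_{i\le j}|z_i|\big)\Big)\td w.
\end{equation}
Define smooth functions of $x$ by
\[
s_\ell=\partial_u\mc L_uV\big|_{u=k(x)},\qquad s_{i-1}=-\mc As_i\quad(i=\ell,\dots,1),
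\]
and write $s=(s_1,\dots,s_\ell)$. They vanish at $0$, because $\nabla V$, $f$ and $g$ do. Fix $y\in\R^\ell$ and write $\zeta=(y_1,\dots,y_\ell,z_1,\dots,z_\ell)$. Expanding in $z_1$ gives, for bounded $x$ and $z_1$,
\begin{equation}\label{eq:telescope}
\mc L_{k+z_1}(V-s\cdot y)=-\varrho+\sum_{i=1}^\ell s_i\zeta_{i+1}+s_0y_1+O\big(z_1^2+|y||z_1|\big).
\end{equation}
Informally, the $y_i$ are iterated integrals of $z_1$. They will be chosen as functions of the state.

\emph{Step 2: Candidates.} Apply Lemma~\ref{lem:convex} with $d=2\ell$, so that $D=2\ell+1+\omega$. For parameters $K,M\ge1$, set
\[
\Phi_*(\zeta)=KM^2\Phi(\zeta/M),\qquad \zeta_{d+1}=M\kappa(\zeta/M),\qquad N=\Phi(\zeta/M)^{1/D}.
\]
From now on, $c$ and $C$ do not depend on $K$ or $M$. Homogeneity and \eqref{eq:clf} give, for $\zeta\neq0$,
\begin{gather}
|\zeta_i|\le CMN^{D-i}\quad(i\le d+1),\qquad|\partial_i\Phi_*|\le CKMN^i,\qquad|\partial_i\partial_m\Phi_*|\le CKN^{i+m-D},\label{eq:bounds}\\
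\sum_{i=1}^d\partial_i\Phi_*\,\zeta_{i+1}\le-cKM^2N^{D-1}.\label{eq:dissip}
\end{gather}
For $j=0,\dots,\ell$ define
\[
\Psi_j(s,z_1,\dots,z_j)=\min_{y,\,z_{j+1},\dots,z_\ell}\big\{\Phi_*(y,z)-s\cdot y\big\}.
\]
Since $\Phi_*$ is strictly convex and superlinear, the minimum is attained at a unique $\zeta=(y,z)$. It is characterized by
\begin{equation}\label{eq:opt}
\partial_i\Phi_*(\zeta)=s_i\quad(i\le\ell),\qquad\partial_i\Phi_*(\zeta)=0\quad(i>\ell+j).
\end{equation}
The minimizer is zero only if $(s,z_1,\dots,z_j)=0$. Elsewhere it depends smoothly on these arguments, by the implicit function theorem. If $s_i$ is given the weight $i$, then $\zeta_i$ has degree $D-i$ and $\Psi_j$ has degree $D$. In particular $\zeta$ is continuous. All weights of $s$ and $z$ are at most $\ell+\omega<D/2$, so $\Psi_j\in\mc C^2$. With $s=s(x)$ and this minimizer $\zeta$, define
\[
V_j(X_j)=V(x)+\Psi_j(s,z_1,\dots,z_j),\qquad \alpha_j(X_j)=k_{j+1}(x)+\zeta_{\ell+j+1}.
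\]
For $j<\ell$, the function $V_{j+1}$ is strictly convex in $u_{j+1}$, as a partial minimum of a strictly convex function. Its minimum over $u_{j+1}$ is $V_j$, attained at $u_{j+1}=\alpha_j$.

\emph{Step 3: The local estimate.} Fix a point $X_j$ and freeze the minimizing variables $y,z_{j+1},\dots,z_\ell$ at their values there. The resulting function $U=V-s\cdot y+\Phi_*$ of $X_j$ lies above $V_j$ and touches it at that point. It is $\mc C^2$ near the point. This is also true if $\zeta=0$, because the weights of the $z_i$ are below $D/2$, and then the first and second $z$-derivatives of $\Phi_*$ vanish. Hence $\mc L^j_{\alpha_j}V_j\le\mc L^j_{\alpha_j}U$ at the point.

We evaluate the right side using \eqref{eq:z} and \eqref{eq:telescope}, assuming $|x|\le2$, $N\le1$, and $|z_i|\le1$ for $i\le\max\{j,1\}$. By \eqref{eq:opt}, the leading terms are
\[
-\varrho+\sum_{i=1}^\ell s_i\zeta_{i+1}+\sum_{i=\ell+1}^{\ell+j}\partial_i\Phi_*\,\zeta_{i+1}=-\varrho+\sum_{i=1}^d\partial_i\Phi_*\,\zeta_{i+1},
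\]
to which \eqref{eq:dissip} applies. The other terms are bounded by \eqref{eq:bounds} as follows.
\begin{itemize}
\item Since $2(D-\ell-1)\ge D-1$, the remaining terms of \eqref{eq:telescope} are at most $CM^2N^{D-1}$.
\item We have $\sum_{m\le i}|z_m|\le CMN^{D-\ell-i}$. So the remaining drift terms of \eqref{eq:z} contribute at most $CKM^2(N+\max_{i\le j}|h_i-1|)N^{D-1}$.
\item For the same reason, the second-order terms of $\Phi_*$ contribute at most $CKM^2N^D+CK\sum_{i\le j}N^{2i-1-\omega}|\sigma_i|^2$.
\end{itemize}
The last two contributions are absent for $j=0$. Since $0<2i-1-\omega<D-1$, Young's inequality gives, for each $\varepsilon>0$,
\[
N^{2i-1-\omega}|\sigma_i/M|^2\le\varepsilon N^{D-1}+C_\varepsilon|\sigma_i/M|^{\gamma_i(\omega)}.
\]
Therefore, for all sufficiently large $K$,
\begin{equation}\label{eq:local}
\mc L^j_{\alpha_j}V_j\le-\varrho-cKM^2N^{D-1}+R_j,
\end{equation}
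where $R_0=0$ and, for $j\ge1$,
\[
R_j=CKM^2\Big(N+\max_{i\le j}|h_i-1|\Big)N^{D-1}+CK\sum_{i\le j}M^{2-\gamma_i(\omega)}|\sigma_i|^{\gamma_i(\omega)}.
\]

\emph{Step 4: Choice of $K$.} For $j=0$, conjugacy gives
\[
\Psi_0(s)=-KM^2H\big(\tfrac{s}{KM},0\big),\qquad\zeta=M\nabla H\big(\tfrac{s}{KM},0\big).
\]
The function $H(\cdot,0)$ on $\R^\ell$ is $\mc C^2$, and it vanishes at $0$ together with its gradient. The function $\partial_{\ell+1}H(\cdot,0)$ has degree $\ell+\omega$ for weights at most $\ell$, so it is $O(|p|)$ near $p=0$. Hence on $\{|x|\le2\}$, uniformly in $M\ge1$, the quantities $N$, $|\zeta_{\ell+1}|$ and $\|\Psi_0\circ s\|_{\mc C^2}$ tend to zero as $K\to\infty$. Define
\[
W_0=V+\chi(|x|)\Psi_0(s),\qquad\bar\alpha_0=k+\chi(|x|)\zeta_{\ell+1}.
\]
For large $K$ and every $M\ge1$, this is a Lyapunov pair for stage $0$. Indeed, on $|x|\le1$ we use \eqref{eq:local}. On $1\le|x|\le2$ it is a small perturbation of $(V,k)$, and $\varrho$ is bounded away from zero there. For $|x|\ge2$ it equals $(V,k)$. Fix such a $K$, large enough also for \eqref{eq:local}.

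\emph{Step 5: Choice of $M$ and induction.} Since $\gamma_i(\omega)>2$, condition \eqref{eq:cond} lets us fix $M$ so large that the last term of $R_j$ is at most $\varrho/2$ near $x=0$. As $X_j\to0$, we have $N\to0$ and $h_i\to1$. So near the origin,
\begin{equation}\label{eq:final}
\mc L^j_{\alpha_j}V_j\le-\tfrac12\varrho-\tfrac c2KM^2N^{D-1},\qquad j=0,\dots,\ell.
\end{equation}
The right side is negative for $X_j\ne0$.

Suppose that $(W_j,\bar\alpha_j)$, with $j<\ell$, is a Lyapunov pair that equals $(V_j,\alpha_j)$ near $0$. By Step 2 and \eqref{eq:final}, Lemma~\ref{lem:patch} applies with $\Delta=V_{j+1}-V_j$. It gives a function $W_{j+1}$ that equals $V_{j+1}$ near $0$. If $j+1<\ell$, take a feedback for $W_{j+1}$ from Lemma~\ref{lem:select} and join it by a cutoff to the continuous function $\alpha_{j+1}$ near $0$. Since the generator is affine in the input, this gives a Lyapunov pair for stage $j+1$.

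At the last stage, apply Lemma~\ref{lem:select} to $W_\ell$ with $v_0=\alpha_\ell$ near the origin, and set $v(0)=0$. We have $|\alpha_\ell|\le|k_{\ell+1}|+CMN^\omega$. So $v$ is locally bounded, and it is continuous at $0$ if $\omega>0$.

It remains to see that $W_\ell$ is positive definite. It is radially unbounded, so it attains its minimum. At a minimum point its generator is nonnegative, so the only minimum point is the origin, where $W_\ell=0$. Thus $W_\ell$ is an SLF. \hfill$\square$

\subsection{Proofs of Theorems \ref{thm:example} and \ref{thm:sharp} and Proposition \ref{prop:lip}}\label{s:proof:neg}
\emph{Step 1: The systems.} Fix $1\le j\le\ell$, $\nu\in\{0,1\}$ and integers $a\ge2$, $b\ge1$. The state $x$ consists of $\xi$, of $\eta\in\R^j$ and, if $\nu=1$, of a scalar $e$. Let
\begin{gather*}
\dot\eta_i=-\eta_i+\eta_{i+1}\quad(i<j),\qquad\td\eta_j=-\eta_j\td t+\xi^b\td w,\\
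e=u-\eta_1\quad\text{if }\nu=0,\qquad\dot e=-e+u-\eta_1\quad\text{if }\nu=1.
\end{gather*}
We use two equations for $\xi$, each with an associated exponent $q\ge3$:
\begin{align*}
&\text{(S)}&&\xi\in\R,&&\dot\xi=-\xi^{2a-1}+e^2,&&q=2a-1,\\
&\text{(V)}&&\xi\in\R^3,&&\td\xi=-|\xi|^{2a-2}\xi\,\td t+e\,\td B,&&q=2a.
\end{align*}
In (V), $B$ is a three-dimensional Brownian motion independent of the scalar $w$, the integer $b$ is even, and $\xi^b$ means $|\xi|^b$. These systems are polynomial, and have the form \eqref{eq:strict} if $\nu=1$.

Take $k=\eta_1$. In the nominal closed loop, $e=0$ or $\dot e=-e$. For even $m\ge2$, Young's inequality gives
\[
\mc A|\xi|^m\le-|\xi|^{m+2a-2}+C(e^2+e^{2m}),\qquad\mc A|\eta|^{2a}\le-c|\eta|^{2a}+C|\xi|^{2ab}.
\]
With $m=2a(b-1)+2$, a small $\varepsilon>0$ and a large $\Lambda$, the function
\[
V=|\xi|^2+|\xi|^m+\varepsilon|\eta|^{2a}+\nu\Lambda(e^2+e^{2m})
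\]
therefore satisfies Assumption~\ref{a:2}, with
\begin{equation}\label{eq:rho}
\varrho\ge c\big(|\xi|^{2a}+|\eta|^{2a}+\nu e^2\big).
\end{equation}
For the pure chain, $k_i=\mc A^{i-1}\eta_1$ is linear in $\eta_1,\dots,\eta_{\min\{i,j\}}$. So $\sigma_i=0$ for $i<j$, and $|\sigma_i|\le C|\xi|^b$ for all $i$. In particular $|\sigma_i|^{2a/b}\le C\varrho$.

Now let $u^{(\ell)}=v$ with $v$ admissible, and start with $\xi>0$ in (S) or $\xi\neq0$ in (V). Then $\xi$ never vanishes. In (S) this follows from $\dot\xi\ge-\xi^q$. In (V) it holds because $\xi_t\exp\int_0^t|\xi|^{2a-2}$ is a time-changed three-dimensional Brownian motion.

\emph{Step 2: One time window.} Start a window at a stopping time at which $|\xi|=r$ is small. Shift time so that it starts at $0$, and condition on the past. For $\tau\le1$, let
\[
T=\tau\wedge\inf\{t:|\xi_t|\notin(r/2,2r)\},\qquad\mc E=\E\int_0^Te_t^2\,\td t.
\]
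The drift of $|\xi|^{-1/2}$ is $\frac12\xi^{-3/2}(\xi^q-e^2)$ in (S), and $\frac12|\xi|^{-5/2}(|\xi|^q-e^2/4)$ in (V). So there is a constant $C_1$ such that
\begin{equation}\label{eq:goal}
\mc E\ge C_1r^q\tau\quad\Longrightarrow\quad\E|\xi_T|^{-1/2}\le r^{-1/2}.
\end{equation}
The damping term moves $\xi$ by at most $(2r)^{2a-1}\le r/4$ during the window. Thus $T<\tau$ requires $\int_0^Te^2\,\td t\ge r$ in (S), and $|\int_0^Te\,\td B|\ge r/4$ in (V). In both cases Markov's inequality gives
\begin{equation}\label{eq:exit}
\P[T<\tau]\le C\mc E/r^2.
\end{equation}

\emph{Step 3: The cost of tracking.} Write $\beta=\beta_{j,\nu}$. We claim that there are constants $c_0,c_1,p_0\in(0,1)$ with the following property. Let $M\ge r^b$, let
\begin{equation}\label{eq:tau}
\tau=c_0\,(r^b/M)^{2/(2(\ell-j)+1)},
\end{equation}
and let $\bar v$ be any integrable function of time that is determined by the past. Then, with probability at least $p_0$, one of the following events occurs:
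\begin{equation}\label{eq:alt}
T<\tau,\qquad\sup_{[0,\tau]}|v-\bar v|>M,\qquad\int_0^\tau e^2\,\td t\ge c_1\tau M^{2-\beta}r^{b\beta}.
\end{equation}

To prove this, let $J_t=\int_0^t\xi^b_{t'\wedge T}\,\td w_{t'}$ and $\partial=\td/\td t$. On the event $\{T=\tau\}$, in the sense of distributions on $(0,\tau)$, we have
\[
(\partial+1)^\nu e=u-\eta_1,\qquad(\partial+1)^j\eta_1=\partial J,\qquad\partial^\ell u=v.
\]
Hence
\[
\partial^\ell(\partial+1)^{j+\nu}e=(\partial+1)^jv-\partial^{\ell+1}J.
\]
Fix a nonzero smooth $\varphi$ with compact support in $(0,1)$, and test this identity against $\tau^\ell\varphi(t/\tau)$. With $I=\int_0^\tau\varphi^{(\ell)}(t/\tau)\,\td J_t$, and a number $\bar I$ determined by $\bar v$, we obtain
\begin{equation}\label{eq:test}
|I-\bar I|\le C\tau^{-j-\nu}\int_0^\tau|e|\,\td t+C\tau^{\ell-j}\int_0^\tau|v-\bar v|\,\td t.
\end{equation}
By It\^o's isometry and the Burkholder--Davis--Gundy inequality,
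\[
\E I=0,\qquad\E I^2\ge cr^{2b}\tau,\qquad\E I^4\le Cr^{4b}\tau^2.
\]
So $\E(I-\bar I)^2\ge cr^{2b}\tau$ and $\E(I-\bar I)^4\le C(\E(I-\bar I)^2)^2$, whatever $\bar I$ is. By the Paley--Zygmund inequality, $|I-\bar I|\ge cr^b\sqrt\tau$ with probability at least some $p_0>0$.

Suppose this occurs and the first two events in \eqref{eq:alt} do not. The last term of \eqref{eq:test} is then at most $CM\tau^{\ell-j+1}$, which is at most $\frac c2r^b\sqrt\tau$ if $c_0$ is small. By the Cauchy--Schwarz inequality, $\int_0^\tau e^2\,\td t\ge cr^{2b}\tau^{2(j+\nu)}$. Substituting \eqref{eq:tau} and using
\[
2+\frac{2(2j+2\nu-1)}{2(\ell-j)+1}=\beta
\]
gives the third event. This proves the claim.

\emph{Step 4: Bounded controls.} Suppose $|v|\le M$, and take $\bar v=0$ and $\tau$ as in \eqref{eq:tau}. If $\P[T<\tau]\ge p_0/2$, then $\mc E\ge cr^2$ by \eqref{eq:exit}. Otherwise \eqref{eq:alt} gives $\mc E\ge c\tau M^{2-\beta}r^{b\beta}$. Recall that $q\ge3$ and $\beta>2$. So there is an $r_0>0$ such that the hypothesis of \eqref{eq:goal} holds for all $r\le r_0$, in each of these two cases:
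\begin{equation}\label{eq:cases}
q>b\beta\text{ and }M\text{ is arbitrary};\qquad q=b\beta\text{ and }M\text{ is small enough}.
\end{equation}

Fix such $M$ and $r_0$, and a time $t_0$. For an arbitrary admissible control, consider the event
\[
\Omega_0=\{\xi_t\to0,\text{ and }|v_t|\le M,\ |\xi_t|\le r_0\text{ for all }t\ge t_0\}.
\]
Truncating $v$ at $\pm M$ after $t_0$ does not change the solution on $\Omega_0$. The modified solution exists as long as $\xi$ stays bounded, since the other equations are linear in the other variables. So we may assume $|v|\le M$ after $t_0$.

Run consecutive windows from $T_0=t_0$, with end times $T_1,T_2,\dots$, and stop the sequence once $|\xi_{T_i}|>r_0$. By \eqref{eq:goal}, conditionally on the past at $t_0$, the sequence $|\xi_{T_i}|^{-1/2}$ is a nonnegative supermartingale. It therefore has a finite limit almost surely.

On $\Omega_0$ the sequence is never stopped, and $T_i\to\infty$. Indeed, otherwise $\xi_{T_i}$ would have a nonzero limit. The lengths \eqref{eq:tau} would then be bounded below and, by continuity of $\xi$, the late windows would not end early, which is a contradiction. Thus $|\xi_{T_i}|^{-1/2}\to\infty$ on $\Omega_0$, and so $\P[\Omega_0]=0$.

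Take the union over integer $t_0$, and in the first case of \eqref{eq:cases} also over integer $M$. We conclude that
\begin{align*}
\P[\xi_t\to0,\ v_t\to0]&=0&&\text{if }q\ge b\beta,\\
\P[\xi_t\to0,\ \textstyle\limsup_t|v_t|<\infty]&=0&&\text{if }q>b\beta.
\end{align*}
Theorem~\ref{thm:sharp} follows from (V) with $2a/b=\gamma$. System \eqref{eq:example} is (S) with $a=5$ and $b=\ell=j=\nu=1$, for which $q=9>8=b\beta$. This proves Theorem~\ref{thm:example}(i). Part (ii) follows by applying (i) to the admissible control $\dot u$.

\emph{Step 5: Lipschitz feedback.} Take (S) with $\ell=j=\nu=1$ and $a=b+1$, where $2+2/b\le\gamma$. Then $|\sigma_1|^\gamma\le C\varrho$ near $0$, and $q=2b+1$. Suppose a locally Lipschitz controller makes the closed loop GASp. We may replace it by a globally Lipschitz one that agrees with it on the unit ball. From a small initial state with $\xi>0$, it is then still true that $\xi_t\to0$ with positive probability.

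In a window, let $\bar v$ be the control generated from the same initial values when $\xi$ is held at $r$ and the noise is removed. On $\{T=\tau\}$, Gr\"onwall's inequality gives
\[
\sup_{[0,\tau]}|v-\bar v|\le C\Big(\sup_{[0,\tau]}|J|+\sup_{[0,\tau]}|\xi-r|\Big)\le C\Big(\sup_{[0,\tau]}|J|+r^q+\int_0^\tau e^2\,\td t\Big),
\]
with $C$ independent of $r$ and of $\tau\le1$. By Doob's inequality, $\sup|J|\le C'r^b$ outside an event of probability $p_0/4$. Take $M=C''r^b$ with $C''$ large, so that $\tau$ in \eqref{eq:tau} is a constant. Outside that event, and on $\{T=\tau\}$, the second event in \eqref{eq:alt} implies $\int_0^\tau e^2\,\td t\ge r^{2b}$. The third implies $\int_0^\tau e^2\,\td t\ge cr^{2b}$.

Together with \eqref{eq:exit}, this gives $\mc E\ge cr^{2b}$, which exceeds $C_1r^q\tau$ for small $r$. The supermartingale argument of Step 4 now gives $\P[\xi_t\to0]=0$. This contradiction proves Proposition~\ref{prop:lip}. \hfill$\square$

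\section{Conclusion}\label{s:conclusion}
For SDEs, stabilizability by a smooth feedback does not in general survive the addition of an integrator, unless the new feedback may be unbounded near the equilibrium. For smooth data with a scalar input, we determined the optimal power-law conditions, relating the Lyapunov decrease to the noise in the virtual controls, under which continuous or locally bounded feedback is guaranteed to exist. We do not know whether the controller state in Theorem~\ref{thm:strict} can always be removed. We also have not determined the critical exponents for Lyapunov functions that are singular at the origin.

\end{document}
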